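# What a Minimum-Margin Batch Reveals

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-margin sampling trains $K$ models on bootstrap samples of a labeled set and sends the pool points nearest their decision boundaries to be annotated. We ask what this unlabeled batch reveals about the labeled set, and find a sharp threshold for regularized logistic regression. Suppose $r$ of the training examples, possibly all of them, are hidden from the annotator. For almost every data set and typical bootstrap draws, $r+1$ boundaries determine all $r$ examples exactly, although the bootstrap counts are unknown. A batch of fixed size then locates them with error inversely proportional to the pool size. With fewer than $r$ models this is impossible, even if the counts are known. The proof rests on Ax's theorem on the transcendence of exponentials.

## 1 Introduction

Labeling is often done by outside annotators, while the labeled examples that start an active learning project are often confidential. The arrangement looks safe, because the annotator receives no training example, label, prediction or model. All that leaves the learner is a list of points from an independent pool.

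The *min-margin* method of Jiang and Gupta [1] makes that list diverse. It trains $K$ models on stratified bootstrap samples and selects the points with the smallest margin under any of them. With a large pool, the batch therefore traces out $K$ separate decision boundaries, where ordinary margin sampling traces out one. We ask how many boundaries it takes before the batch gives away the training set.

Beimel et al. [2] point out that an active learner's queries depend on private data, and recent attacks on data selection infer whether a given record was used [3, 4]. Reconstructing unknown records has been studied mainly with access to a model. Balle et al. [5] recover one example exactly from the parameters of a generalized linear model when all other examples are known. Haim et al. [6] recover many examples empirically from the stationarity equations of a neural network, and Shen et al. [7] study when such equations identify the data. For $N=O(D)$ examples in $\mathbb R^D$, Iurada et al. [8] prove approximate identifiability results from the span of the examples' random feature vectors, given $\omega(ND\log^2D)$ features; see also [9]. Ferry et al. [10] attack random forests by combinatorial search.

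Our annotator has much less to work with. The models are linear, they are seen only through their boundaries, and each was trained with unknown integer weights. We nevertheless obtain exact, global uniqueness for any number $r$ of hidden examples, in any dimension, from $(r+1)D$ numbers for $rD$ unknowns. To our knowledge, this is the first exact reconstruction theorem for the queries of an active learner, and the first sharp reconstruction threshold for a bagged ensemble. Unlike the attacks above, ours is not claimed to be computationally practical.

The remaining sections are arranged as follows.

- Section 2 describes the annotator's problem and gives an estimator (Algorithm 1).
- Section 3 states the threshold, first for the boundaries and then for a batch from a finite pool.
- Section 4 shows that under the defaults of [1], the boundaries determine any $24$ hidden examples, however many known examples they are mixed with.

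## 2 Inverting Min-Margin Sampling

### 2.1 Preliminaries

The initial sample is $(x_i,y_i)\in\mathbb R^D\times\{\pm1\}$ for $i\in[N]$, and $X$ is the $N\times D$ feature matrix. Min-margin forms $K$ bootstrap samples, or *bags*. Each has $\lfloor\beta N_g\rfloor$ draws with replacement from the $N_g$ examples of class $g$. Let $M_{ki}$ count the copies of example $i$ in bag $k$.

**Definition 1 (Pattern).** A pattern is a label vector $y$ and a matrix $M\in\mathbb Z_{\ge0}^{K\times N}$ such that, for each class $g$, the total $\sum_{i:y_i=g}M_{ki}$ is positive and independent of $k$.

For a known $\lambda>0$, model $k$ is the minimizer $v_k=(w_k,b_k)$ of
$$\frac\lambda2\big(\|w\|^2+b^2\big)+\sum_iM_{ki}\log\big(1+e^{-y_i(w\cdot x_i+b)}\big).$$
With $\lambda=1$, this was the default objective of scikit-learn when [1] used it for the UCI benchmarks. The boundary of model $k$ is $\Sigma_k=\{z:w_k\cdot z+b_k=0\}$. The gap between the two class probabilities increases with $|w_k\cdot z+b_k|$. Min-margin therefore returns the $B$ points of the pool $\mathcal Z$ with the lowest
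$$\operatorname{score}(z)=\min_k|w_k\cdot z+b_k|.$$

A set $I\subseteq[N]$ of $r\ge1$ examples is *hidden*, and the annotator knows the others. The case $r=N$ is allowed. No entry of $M$ is known.

**Definition 2 (Guess).** A guess is a feature matrix $X'$ and a pattern $(y',M')$, of the same dimensions as the truth, that leave the known examples unchanged. Primes denote quantities computed from a guess. A guess *explains* the boundaries if $\Sigma'_k=\Sigma_k$ for every $k$.

Numbering the boundaries alike loses nothing, since the rows of $M'$ can be reordered. A guess may have different class sizes and bag sizes from the truth. It may also use fewer hidden examples, by giving $M'$ zero columns.

### 2.2 Inversion Algorithm

The estimator looks for a guess under which the whole batch has low score. Two further terms keep the guess from degenerating.

> **Algorithm 1: Min-Margin Inversion**
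>
> **Inputs:** the batch, the known examples, and $N,K,\beta,\lambda$ and $n=|\mathcal Z|$.
>
> **Score:** for each guess whose bags have the sizes prescribed by $\beta$ and $y'$, let
> $$\Psi=n\max_{z\in\text{batch}}\operatorname{score}'(z)+\|X'\|+\sum_k\frac1{\|w'_k\|}.$$
>
> **Return** the features $\hat X$ of a guess whose $\Psi$ is within $1$ of the infimum.

Searching over rational hidden features makes the choice measurable.

### 2.3 Intuition

A boundary that misses the origin is described by the vector $\theta_k=w_k/b_k$. By stationarity, $\theta_k$ is an affine combination of the examples in bag $k$. Each model thus gives $D$ equations, and each hidden example has $D$ unknowns. This suggests a threshold near $K=r$.

Counting cannot prove uniqueness. The coefficients of the combination depend on the unknown features and counts, and infinitely many wrong patterns must be excluded. The learner also matters. If two examples have the same label and the same counts, a learner that uses only class means never separates them, however large $K$ is. We will see that logistic regression does.

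## 3 Theoretical Analysis

Say that a set of examples *meets* a bag if at least one of them occurs in it. Our first result says that Hall's marriage condition is necessary for reconstruction, and that the same condition with one bag to spare is sufficient. "Almost every" refers to Lebesgue measure, so the result covers every data distribution with class-conditional densities.

**Theorem 1.** *Fix $D\ge1$, $\lambda>0$, the hidden set $I$, and a pattern $(y,M)$ with distinct rows.*

*(a) Suppose that, for $1\le m\le r$, every set of $m$ hidden examples meets at least $m+1$ bags. Then for almost every $X$, every guess that explains the boundaries is correct in the following sense. There are a permutation $\pi$ of $[N]$ fixing the known indices and signs $s_k\in\{\pm1\}$ such that*
$$x'_i=x_{\pi(i)},\qquad M'_{ki}=M_{k\pi(i)},\qquad y'_i=s_ky_{\pi(i)}\ \text{ whenever }M'_{ki}>0.$$

*(b) Suppose that some $m$ hidden examples meet fewer than $m$ bags, as always happens when $K<r$. Then almost every $X$ lies on a curve of samples that differ only in their hidden features and have the same boundaries under $(y,M)$. If the bags can be matched to distinct hidden members other than $i\in I$, then $x_i$ can be moved to any nearby point while preserving the boundaries.*

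*(c) Suppose that $K=r$ and the two class totals differ. Let $(y,M')$ be a pattern with the same totals, where $M'$ is not a column permutation of $M$. If the hidden $r\times r$ blocks of $M$ and $M'$ are nonsingular, then on a nonempty open set of samples, a guess with pattern $(y,M')$ and wrong features explains the boundaries.*

The signs in (a) appear because a boundary does not say which side is positive. Bags that share an example have the same sign, and a bag containing a known example has sign $+1$. When $K=r+1$, the hypothesis forces the bags to be connected through shared examples. At most an exchange of the two class names then remains. Part (c) shows that the spare bag cannot be dropped.

Theorem 1 applies to any release of the members of a bagged logistic ensemble. We next give the annotator only the batch. Let the pool consist of $n$ independent points from a positive continuous density with $f(z)=O(\|z\|^{-D-1})$. Define
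$$p_k\ \propto\ \frac1{\|w_k\|}\int_{\Sigma_k}f,\qquad \sum_kp_k=1,\qquad \operatorname{err}(X',X)=\min_\pi\max_i\|x'_i-x_{\pi(i)}\|.$$
Here $p_k$ is the limiting share of the batch that falls near $\Sigma_k$.

**Theorem 2.** *Fix $B$ and a pattern with distinct rows that min-margin can produce. The following hold for almost every $X$.*

*(a) Under the hypothesis of Theorem 1(a), suppose that $B\ge2\big(D+\log(K/\delta)\big)/\min_kp_k$. Then for every sequence $R_n\to\infty$, Algorithm 1 satisfies*
$$\limsup_{n\to\infty}\ \mathbb P\Big(\operatorname{err}(\hat X,X)>\frac{R_n}{n}\Big)\le\delta.$$

*(b) Under the hypothesis of Theorem 1(b), there is a curve $X(s)$ through $X$, along which only hidden features vary, with the following property. For every estimator $\hat X$ based on the batch, the known examples and $(y,M)$, and every $\varepsilon_n\to0$,*
$$\liminf_{n\to\infty}\ \mathbb P_{X(s)}\big(\operatorname{err}(\hat X,X(s))\le\varepsilon_n\big)=0$$
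*for all but countably many $s$.*

Both proofs are in the Appendix. When the shares are comparable, a batch of order $K(D+\log K)$ suffices. The precision of the reconstruction then improves with the pool, without any increase in the labeling budget. Ordinary margin sampling has $K=1$, so it falls under (b) as soon as two examples are hidden.

## 4 Default Hyperparameters

Random bags meet the sufficient condition as soon as there are enough of them.

**Proposition 1.** *Let $\beta=1$ and $K\ge r+1$, with both classes present. The probability that $M$ has two equal rows or violates the hypothesis of Theorem 1(a) is at most*
$$\binom K2\,2^{2-N}+\sum_{m=1}^r\binom rm\binom Km e^{-m(K-m)}.$$
*The sum is $O(K^2e^{-K/2})$, uniformly in $r<K$.*

The recommended settings in [1] are $K=25$ and $\beta=1$. For $r\le24$ and $N\ge40$, the bound is below $3\cdot10^{-8}$. Thus $24$ confidential examples remain identifiable after being added to a public training set of any size. An entirely hidden sample of size $100$, the size used in the benchmarks of [1], is not determined by $25$ boundaries, or even by $99$. With overwhelming probability, it is determined by $101$.

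## 5 Conclusion and Discussion

The diversity of a min-margin batch carries information about individual training examples, at the rate of one example per model. The experiments of [1] find accuracy insensitive to $K$ once $K$ is large enough. What the batch discloses changes abruptly when $K$ passes the number of hidden examples.

Our results assume continuous features, exact optimization and a penalized intercept. We do not bound the constant in the $1/n$ rate, which may be large, and we report no experiments. It remains open whether reconstruction can be done in polynomial time. We also leave open batches too small to trace out each boundary, and batches that grow with the pool, whose shares $p_k$ would give information about the norms $\|w_k\|$.

# Appendix

## A Proof of Theorem 1

We first outline part (a). We regard all fitted quantities as functions of $X$, and show that the dual coefficients of the models are algebraically independent of each other and of $X$. The argument then has four steps.

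1. If uniqueness fails on a set of positive measure, some wrong guess depends analytically on $X$.
2. Because of the spare bag, the logits of this guess are rational combinations of the true logits, up to constants.
3. Its features are therefore fixed linear combinations of the true features.
4. The shape of the sigmoid allows only a permutation.

Deducing global uniqueness from local uniqueness that survives a deletion is familiar from graph rigidity [15], where unknown combinatorial structure has also been recovered [16]. Our equations are transcendental, so we need different tools. We use two published results.

**Fact 1** ([12, Proposition 4], after [11]). *Let $F\supseteq\mathbb R$ be a field, let $g\in F$ and $z_1,\dots,z_p\in F^\times$, and let $\gamma_1,\dots,\gamma_p\in\mathbb R$ be linearly independent over $\mathbb Q$. If $\sum_m\gamma_m\,dz_m/z_m=dg$ in the module of Kähler differentials $\Omega_{F/\mathbb R}$, then every $z_m$ is algebraic over $\mathbb R$.*

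**Fact 2** (analytic cell decomposition [14]). *Let $W\subseteq\mathbb R^p\times\mathbb R^q$ be first-order definable in the real field with exponentiation. If its projection to $\mathbb R^p$ is not null, then $W$ contains the graph of an analytic map on an open ball.*

**Notation.** Let $\psi(t)=1/(1+e^t)$, $a_i=y_i(x_i,1)$ and $S=\{(k,i):M_{ki}>0\}$. For $(k,i)\in S$, put
$$t_{ki}=a_i\cdot v_k,\qquad c_{ki}=M_{ki}\psi(t_{ki}),\qquad h_{ki}=c_{ki}\Big(1-\frac{c_{ki}}{M_{ki}}\Big),\qquad u_{ki}=\frac{y_ic_{ki}}\lambda.$$
Off $S$, set $c_{ki}=h_{ki}=u_{ki}=0$. By strong convexity and the implicit function theorem, these are analytic functions of $X\in\mathbb R^{ND}$. Stationarity reads
$$\lambda v_k=\sum_ic_{ki}a_i,\qquad\text{that is,}\qquad w_k=\sum_iu_{ki}x_i,\quad b_k=\sum_iu_{ki}.\tag{1}$$

Fix a connected open set $U\subseteq\mathbb R^{ND}$, and let $F$ be the fraction field of the real analytic functions on $U$. A *derivation* is an $\mathbb R$-linear map $\partial:F\to F$ obeying the product rule. It need not obey the chain rule for the exponential. We measure the failure, for analytic $g$, by the *defect*
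$$\Delta_\partial(g)=\partial g-e^{-g}\,\partial(e^g).$$
The defect is $\mathbb Q$-linear in $g$ and vanishes on constants. Ordinary partial derivatives have zero defect.

The first lemma is Ax's theorem [11] in a dual form; compare [13]. We include his argument to obtain exactly the statement we need.

**Lemma 1.** *Let $g_1,\dots,g_p$ be analytic and linearly independent over $\mathbb Q$ modulo constants. For any $\xi\in\mathbb R^p$, some derivation vanishes on $\mathbb R(X)$ and has $\Delta_\partial(g_j)=\xi_j$ for all $j$.*

*Proof.* Derivations correspond to $F$-linear functionals on $\Omega_{F/\mathbb R}$. It suffices to show that the forms $\omega_j=dg_j-e^{-g_j}d(e^{g_j})$ and the differentials of the coordinates are linearly independent over $F$. Pairing with the partial derivatives shows that a relation involves only the $\omega_j$.

Take a shortest relation $\sum f_j\omega_j=0$, with one coefficient equal to $1$. Each partial derivative $\partial$ acts on $\Omega_{F/\mathbb R}$ by the Lie derivative $f\,dg\mapsto(\partial f)\,dg+f\,d(\partial g)$. This sends $\omega_j$ to $d\Delta_\partial(g_j)=0$, so $\sum(\partial f_j)\omega_j=0$. By minimality every $\partial f_j$ vanishes, and the $f_j$ are real constants.

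Write $f_j=\sum_m\gamma_mn_{mj}$ with integers $n_{mj}$ and $\mathbb Q$-independent reals $\gamma_m$. Put $z_m=\exp(\sum_jn_{mj}g_j)$. Then $\sum_m\gamma_m\,dz_m/z_m=d(\sum_jf_jg_j)$. By Fact 1, each $z_m$ is constant. Hence all $n_{mj}=0$, a contradiction. ∎

The next lemma verifies Ax's hypothesis for bootstrapped models. It uses the stratification of the bags.

**Lemma 2.** *For a pattern with distinct rows, the functions $t_{ki}$, $(k,i)\in S$, are linearly independent modulo constants.*

*Proof.* Suppose $\sum_Sq_{kj}t_{kj}$ is constant on $U$, and hence on $\mathbb R^{ND}$. Restrict to $x_j=y_j\alpha_je_1$ with $\alpha_j\in\mathbb R$. Then $w_k$ is a multiple of $e_1$. Treating it as a scalar, we have $t_{kj}=\alpha_jw_k+y_jb_k$.

Fix $i$ and let $\alpha_i\to+\infty$. Comparison with $v=0$ shows that the minimizers and their objective values stay bounded. Consider a bag $k$ containing $i$. Let $G_k$ be its objective with example $i$ deleted, and let $\tilde w_k$ be the slope of the minimizer of $G_k$. The deleted term is nonnegative, tends to $0$ where $w>0$, and tends to infinity locally uniformly where $w<0$. So $v_k$ converges to the minimizer of $G_k$ on $\{w\ge0\}$, whose slope is $\max(0,\tilde w_k)$. Dividing the relation by $\alpha_i$ gives
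$$\sum_{k:M_{ki}>0}q_{ki}\max(0,\tilde w_k)=0.$$

Now scale $\alpha=(\alpha_j)_{j\ne i}$ by $\epsilon$, divide by $\epsilon$, and let $\epsilon\downarrow0$. Write $\tilde b_k$ for the intercept minimizing $G_k$ at $\alpha=0$. Stationarity gives
$$\sum_{k:M_{ki}>0}q_{ki}\max(0,g_k\cdot\alpha)=0,\qquad g_{kj}=M_{kj}\psi(y_j\tilde b_k),\qquad\lambda\tilde b_k=\sum_{j\ne i}y_jg_{kj}.$$

Each $g_k$ is nonzero, because bag $k$ contains the class $\sigma=-y_i$. Suppose that $g_k=\kappa g_l$. The last equation gives $\tilde b_k=\kappa\tilde b_l$. Summing coordinates over class $\sigma$, whose total is the same in both bags, gives $\psi(\sigma\tilde b_k)=\kappa\psi(\sigma\tilde b_l)$. The function $s/\psi(s)$ has derivative $1+(1+s)e^s\ge1-e^{-2}$, so it is injective. Thus $\tilde b_k=\tilde b_l$ and $\kappa=1$. Rows $k$ and $l$ then agree off column $i$ and have the same sum, so $k=l$.

The hyperplanes $g_k^\perp$ are therefore distinct. At a point lying on $g_k^\perp$ and on no other, only the function $\max(0,g_k\cdot\alpha)$ fails to be differentiable. Hence $q_{ki}=0$. ∎

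**Lemma 3.** *For a pattern with distinct rows, the entries of $X$ and the functions $c_{ki}$, $(k,i)\in S$, are algebraically independent over $\mathbb R$.*

*Proof.* The field $\mathbb R(X,c)$ contains $t_{ki}$ by (1), and it contains $e^{t_{ki}}=M_{ki}/c_{ki}-1$. Lemmas 1 and 2 give $|S|$ derivations vanishing on $\mathbb R(X)$ whose defects on the $t_{ki}$ are the standard basis vectors. Their restrictions to $\mathbb R(X,c)$ are linearly independent over $F$. In characteristic zero, this implies that the transcendence degree of $\mathbb R(X,c)$ over $\mathbb R(X)$ is at least $|S|$. ∎

By (1) and Lemma 3, none of $w_k$, $b_k$ and $\theta_k-\theta_l$ ($k\ne l$) vanishes identically. So for almost every $X$, the boundaries are distinct hyperplanes that miss the origin. Lemma 3 also lets us substitute arbitrary values for the $c_{ki}$ in a rational identity in $(X,c)$, provided no denominator vanishes. The values need not be attained by any data set.

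We now differentiate (1). For a derivation $\partial$, put $\xi_{ki}=\Delta_\partial(t_{ki})$, so that $\partial c_{ki}=-h_{ki}(\partial t_{ki}-\xi_{ki})$. With $H_k=\lambda\,\mathrm{Id}+\sum_ih_{ki}a_ia_i^\top$, we get
$$H_k\,\partial v_k=\sum_i\big(c_{ki}\,\partial a_i-h_{ki}(v_k\cdot\partial a_i)a_i+h_{ki}\xi_{ki}a_i\big).$$
Also $\partial\theta_k=\Pi_k\,\partial v_k$, where $\Pi_k=b_k^{-1}[\,\mathrm{Id},\,-\theta_k\,]$ has kernel spanned by $v_k$. Therefore
$$\partial\theta_k=\sum_iJ_{ki}\,\partial x_i+\sum_iP_{ki}\,\xi_{ki},\tag{2}$$
where
$$J_{ki}\eta=y_i\Pi_kH_k^{-1}\big(c_{ki}(\eta,0)-h_{ki}(w_k\cdot\eta)a_i\big),\qquad P_{ki}=h_{ki}\Pi_kH_k^{-1}a_i.$$
These coefficients vanish off $S$. They are rational in $X$ and the row $c_k$, with denominators built from $b_k$ and $\det H_k$. Taking ordinary derivatives shows that $J_{ki}$ is the Jacobian of $\theta_k$ in $x_i$.

Let $J=(J_{ki})_{k\in[K],\,i\in I}$. Call the pattern *redundant* if $J$ has rank $rD$ over $F$ after the deletion of any one block row.

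**Lemma 4.** *Consider a pattern with distinct rows.*

*(i) If some examples are matched to distinct bags containing them, the corresponding square submatrix of $(J_{ki})$ is nonsingular over $F$.*

*(ii) Suppose the pattern is redundant. If $\eta_i\in F^D$ for $i\in I$ and $\xi\in\mathbb R^S$ satisfy $\sum_{i\in I}J_{ki}\eta_i+\sum_iP_{ki}\xi_{ki}=0$ for all $k$, then $\xi=0$.*

*Proof.* For $(k,i)\in S$, substitute $c_{ki}=M_{ki}$ and $c_{kj}=0$ for $j\ne i$. Then every $h_{kj}=0$, $H_k=\lambda\,\mathrm{Id}$ and $b_k=y_iM_{ki}/\lambda$. Consequently
$$J_{ki}=\mathrm{Id},\qquad J_{kj}=0\ \ (j\ne i),\qquad P_{kj}=0\ \ \text{for all }j.\tag{3}$$
Making this substitution for every matched pair turns the submatrix in (i) into the identity. This proves (i).

For (ii), fix $k$. By redundancy, the equations of the other bags determine $\eta$. So $\eta$ is rational in $X$ and the rows $c_l$ with $l\ne k$, and a substitution for $c_k$ leaves it unchanged. Applying (3) to equation $k$ gives $\eta_i=0$ for each hidden $i$ in bag $k$. Since $J$ has full column rank, every hidden example lies in some bag. Hence $\eta=0$.

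Equation $k$ now says that $\sum_ih_{ki}\xi_{ki}a_i$ is parallel to $H_kv_k$. That is,
$$\Big(\sum_ih_{ki}\xi_{ki}a_i\Big)\wedge\Big(\sum_i(c_{ki}+h_{ki}t_{ki})a_i\Big)=0,$$
a polynomial identity in $(X,c_k)$. Given $i$ in bag $k$, choose $j$ of the other class in that bag. Substitute $c_{ki}=M_{ki}/2$, $c_{kj}=M_{kj}$ and zero elsewhere. This leaves $\frac14M_{ki}M_{kj}\,\xi_{ki}\,a_i\wedge a_j=0$, so $\xi_{ki}=0$. ∎

**Proof of Theorem 1(a).** After any one bag is deleted, Hall's theorem matches the hidden examples to distinct remaining bags. By Lemma 4(i), the true pattern is redundant.

*Step 1: an analytic family of wrong guesses.* There are countably many patterns, so fix $(y',M')$. Let $W$ be the set of pairs $(X,X')$ such that the known examples agree, all $b_k$ and $b'_k$ are nonzero, $\theta_k=\theta'_k$ for all $k$, and the conclusion of (a) fails. This set is definable with exponentiation. We must show that its projection to $X$ is null.

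Suppose it is not. By Fact 2, $W$ contains the graph of an analytic map $X'=\Phi(X)$ on a ball $U$. The chain rule gives $J=J'\,(\partial X'_I/\partial X_I)$, so the last factor is nonsingular over $F$. Since $\Phi$ fixes the known features, we may shrink $U$ so that $\Phi$ is an analytic diffeomorphism onto its image.

The same identity shows that the primed pattern is redundant. Its rows are distinct, because the $\theta_k$ are. Lemmas 2–4 therefore apply to it on $\Phi(U)$. By composing with $\Phi$, we regard all primed quantities as elements of $F$.

*Step 2: the logits.* We claim that each $t'_{ki}$ with $M'_{ki}>0$ is a constant plus a rational linear combination of the $t_{lj}$, $(l,j)\in S$.

Otherwise, adjoin some of the $t'_{ki}$ to the $t_{lj}$ to form a $\mathbb Q$-basis of the span of both families modulo constants. By Lemma 1, some derivation $\partial$ vanishes on $\mathbb R(X)$, has defect $0$ on every $t_{lj}$, and has defect $1$ on the adjoined functions. The defects $\xi'_{ki}=\Delta_\partial(t'_{ki})$ are then rational numbers, not all zero.

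Equation (2) for the truth gives $\partial\theta_k=0$. The known features are killed by $\partial$, so equation (2) for the guess becomes
$$\sum_{i\in I}J'_{ki}\,\partial x'_i+\sum_iP'_{ki}\xi'_{ki}=0\qquad\text{for all }k.$$
This contradicts Lemma 4(ii) and proves the claim.

*Step 3: the features.* Let $E$ be the field of elements of $F$ that are algebraic over $\mathbb R(c)$. By Step 2, it contains every $e^{t'_{ki}}$, and hence every $u'_{ki}$. It therefore contains $s_k:=b'_k/b_k$, which satisfies $v'_k=s_kv_k$. By Lemma 3, the entries of $X$ are algebraically independent over $E$.

Put $\Gamma_{ki}=u_{ki}/b_k$ and $\Gamma'_{ki}=u'_{ki}/b'_k$. These matrices have entries in $E$ and row sums $1$. Equality of the boundaries reads $\Gamma X=\Gamma'X'$.

Since $J'$ has full column rank, any $m$ hidden examples of the guess meet at least $m$ of its bags. Hall's theorem gives a matching, so by Lemma 3 the hidden columns of $\Gamma'$ have a nonzero $r\times r$ minor. Solving for $X'_I$ gives $X'=TX$, where $T$ is an $N\times N$ matrix over $E$ whose known rows are those of the identity. Independence of $X$ over $E$ now gives $\Gamma=\Gamma'T$. The vector $T\mathbf 1-\mathbf 1$ is supported on $I$ and is killed by $\Gamma'$, so $T\mathbf 1=\mathbf 1$.

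We show that $T$ is constant. Fix $(k,i)$ with $M'_{ki}>0$. By Step 2, there are rational vectors $q_l$, each supported on bag $l$, with
$$y'_is_k(w_k\cdot x'_i+b_k)=\text{const}+\sum_{l,j}q_{lj}(w_l\cdot x_j+b_l).$$
By (1), this is a polynomial identity in $X$ over $E$. Substitute $x_j=\alpha_je_1$ for indeterminates $\alpha_j$, and compare quadratic parts. Writing $u_l$ and $T_i$ for rows, we obtain
$$(u_k\cdot\alpha)\,\big((y'_is_kT_i-q_k)\cdot\alpha\big)=\sum_{l\ne k}(u_l\cdot\alpha)(q_l\cdot\alpha).$$

The right side has coefficients in $E_0=\mathbb R(c_l:l\ne k)$. If it were nonzero, the ratios of the coefficients of each of its linear factors would be algebraic over $E_0$. But bag $k$ contains two different examples $j$ and $j'$, and $u_{kj}/u_{kj'}$ is transcendental over $E_0$ by Lemma 3. So both sides vanish, and $y'_is_kT_i=q_k$.

Summing the entries shows that $s_k$ is a nonzero rational number. Hence $T_i$ is a rational vector supported on bag $k$. Every hidden example of the guess lies in one of its bags, so all of $T$ is constant. It is invertible because $\Phi$ is a diffeomorphism.

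*Step 4: the permutation.* Again fix $(k,i)$ with $M'_{ki}>0$, and let $j$ range over the true bag $k$. Since $T\mathbf 1=\mathbf 1$,
$$t'_{ki}=\sum_j\rho_jt_{kj},\qquad\rho_j=y'_is_ky_jT_{ij}\in\mathbb Q.$$
From $\Gamma=\Gamma'T$ we also have $u'_k=s_ku_kT^{-1}$. So $\psi(t'_{ki})=\sum_j\gamma_j\psi(t_{kj})$ for some real constants $\gamma_j$.

Let $m$ be a common denominator of the $\rho_j$. The last equation is a rational identity in the functions $e^{t_{kj}/m}$, which are algebraically independent by Lemma 3. Thus
$$\psi\Big(\sum_j\rho_j\tau_j\Big)=\sum_j\gamma_j\psi(\tau_j)\qquad\text{for all real }\tau.$$
Mixed second derivatives of the right side vanish, so at most one $\rho_j$ is nonzero. As $T_i$ sums to $1$, it is a unit vector $e_j$.

The identity reduces to $\psi(\rho_j\tau)=\gamma_j\psi(\tau)$. Setting $\tau=0$ gives $\gamma_j=1$, and then $\rho_j=1$. Therefore $s_k=\pm1$, $y'_i=s_ky_j$ and $t'_{ki}=t_{kj}$.

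An invertible matrix whose rows are standard basis vectors is a permutation matrix, say $T_i=e_{\pi(i)}$. Finally, $u'_{ki}=s_ku_{k\pi(i)}$ for all $k$ and $i$, which gives $M'_{ki}=M_{k\pi(i)}$. The conclusion of (a) holds on the graph of $\Phi$, contrary to the definition of $W$. ∎

**Proof of Theorem 1(b).** Some $mD$ columns of $J$ are supported on fewer than $mD$ rows, so $\operatorname{rank}J<rD$. Outside a null set, the rank takes its largest value and is locally constant. The constant rank theorem gives the curve.

Under the additional hypothesis, Lemma 4(i) shows that for almost every $X$, the Jacobian of $(\theta_k)_k$ in the matched examples is invertible. By the implicit function theorem, those examples can compensate for any small change in $x_i$. ∎

**Proof of Theorem 1(c).** At $X=0$, all models of both patterns have the same intercept $b_0$. It is nonzero because the class totals differ. Near $0$ we have $(\theta_k)_k=\Gamma_0X+O(\|X\|^2)$, where
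$$\Gamma_0=\frac1{\lambda b_0}\,M\operatorname{diag}\big(y_i\psi(y_ib_0)\big),$$
and likewise for $M'$.

The hidden block of $\Gamma'_0$ is invertible. So the implicit function theorem gives an analytic guess $X'=TX+O(\|X\|^2)$ with $\theta'_k=\theta_k$ and $\Gamma_0=\Gamma'_0T$. The sign of a nonzero column of $\Gamma_0$ or $\Gamma_0'$ determines its label. Hence, if $T$ were a permutation matrix, $M'$ would be a column permutation of $M$. It follows that $X'$ differs from every permutation of $X$ on a dense open subset of a neighborhood of $0$. ∎

## B Proof of Theorem 2

Assume that the boundaries are distinct hyperplanes missing the origin. For part (a), assume also that the conclusion of Theorem 1(a) holds and that $J$ has rank $rD$ at $X$. These conditions exclude a null set.

Call a $B$-tuple of points *good* if it contains $K$ disjoint groups of $D+1$ points with two properties. First, group $k$ affinely spans $\Sigma_k$. Second, any $D+1$ of these points that do not form a group are affinely independent.

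**Lemma 5.** *As $n\to\infty$, the largest score in the batch is $O_{\mathbb P}(1/n)$. The randomly ordered batch converges in law to a tuple that is good with probability at least $1-Ke^{D-B\min_kp_k/2}$.*

*Proof.* Let $\mu_k$ be the measure on $\Sigma_k$ with density $f/\|w_k\|$, and let $Z\sim f$. Parametrize the slab $\{|w_k\cdot z+b_k|\le\tau\}$ by $z_0+\tau s\,w_k/\|w_k\|^2$, with $z_0\in\Sigma_k$ and $|s|\le1$. Dominated convergence shows that two slabs overlap in mass $o(\tau)$. It also shows that, for bounded continuous $g$,
$$\frac1{2\tau}\,\mathbb E\big[g(Z)\,\mathbf 1\{\operatorname{score}(Z)\le\tau\}\big]\ \longrightarrow\ \sum_k\int g\,d\mu_k\qquad(\tau\downarrow0).\tag{4}$$

Taking $g=1$ shows that the $(B+1)$th smallest score $\tau_n$ is $O_{\mathbb P}(1/n)$. Given $\tau_n$, the batch consists of independent copies of $Z$ conditioned on $\operatorname{score}(Z)<\tau_n$. By (4), it converges to $B$ independent draws from the normalization of $\sum_k\mu_k$.

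The number $Y_k$ of draws from $\mu_k$ is binomial, and
$$\mathbb P(Y_k\le D)\le e^D\,\mathbb Ee^{-Y_k}\le e^{D-Bp_k/2}.$$
Almost surely, no draw lies on two boundaries, and any $D+1$ draws from one boundary affinely span it.

Now take $D+1$ draws whose first two come from different boundaries. For $2\le j\le D$, the affine hull of the first $j$ has dimension at most $D-1$ and is contained in no boundary. It therefore contains no boundary, and the next draw avoids it almost surely. So these draws are affinely independent. ∎

**Proof of Theorem 2(a).** By Lemma 5 and Skorokhod's representation, along subsequences we may assume that the batch converges almost surely, and that $n$ times its largest true score stays bounded. The limit is good with probability at least $1-\delta$. It suffices to prove that $n\operatorname{err}(\hat X,X)$ is bounded on this event. Suppose instead that it tends to infinity along a subsequence.

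The truth is an admissible guess with bounded $\Psi$, so the returned guesses also have bounded $\Psi$. Only finitely many patterns are admissible. Pass to a further subsequence on which the returned pattern is fixed and $\hat X\to X'$. The bound on $\Psi$ shows that every $w'_k$ is nonzero at $X'$, and that the $K$ boundaries of this limiting guess cover the limiting batch.

A hyperplane contains at most $D+1$ of the $K(D+1)$ grouped points, with equality only if it is some $\Sigma_k$. So the limiting guess explains the boundaries, after its bags are reordered. By Theorem 1(a), we may renumber its examples so that $X'=X$, $M'=M$, and the labels in each bag agree up to a common sign. Then $\theta'_k$ and $\theta_k$ are the same function of the features.

Let $z_n$ be a batch point converging to a point of group $k$. Its limit lies on no other boundary. For large $n$, model $k$ therefore attains its score under both the truth and the returned guess. Both scores are $O(1/n)$, so
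$$\big(\theta_k(\hat X)-\theta_k(X)\big)\cdot z_n=O(1/n).$$
Group $k$ spans $\mathbb R^D$ linearly, because $\Sigma_k$ misses the origin. Hence $\theta_k(\hat X)-\theta_k(X)=O(1/n)$ for every $k$. Since $\hat X\to X$ and $J$ is injective at $X$, we conclude that $\hat X-X=O(1/n)$. This is a contradiction. ∎

**Proof of Theorem 2(b).** Take a short compact piece $X(s)$ of the curve from Theorem 1(b), with $X(0)=X$, on which no two samples are permutations of each other. Write $\sigma_s$ for the score under $X(s)$, and $F_s$ for the distribution function of $\sigma_s(Z)$. The boundaries do not depend on $s$, so $C^{-1}\sigma_0\le\sigma_s\le C\sigma_0$ for some constant $C$.

Fix $\epsilon>0$. By this comparison and Lemma 5, there is an $A$ such that the event
$$\mathcal A_n=\Big\{\max_{z\in\text{batch}}\sigma_0(z)\le A/n\Big\}$$
has probability at least $1-\epsilon$ under every $X(s)$, for large $n$.

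Under $X(s)$, the randomly ordered batch has density
$$\varphi_s(z_1,\dots,z_B)=\binom nB\Big(1-F_s\big(\max_j\sigma_s(z_j)\big)\Big)^{n-B}\prod_jf(z_j).$$
By (4), $F_0(A/n)=O(1/n)$. So for large $n$ we have $\varphi_0\ge\kappa\varphi_s$ on $\mathcal A_n$, with $\kappa>0$ independent of $s$ and $n$.

Suppose the lower limit in the theorem exceeds $2\epsilon$ at $m$ different values of $s$. For large $n$, the corresponding events $\{\operatorname{err}(\hat X,X(s))\le\varepsilon_n\}$ are disjoint. Each has probability at least $\kappa\epsilon$ under $X(0)$, so $m\le1/(\kappa\epsilon)$. Letting $\epsilon$ run through a sequence tending to zero proves the claim. ∎

## C Proof of Proposition 1

Within class $g$, no count vector has probability above $N_g!/N_g^{N_g}\le2^{1-N_g}$. So two given rows coincide with probability at most $2^{2-N}$.

A set of $m$ examples, of which $m_g$ are in class $g$, misses a given bag with probability $\prod_g(1-m_g/N_g)^{N_g}\le e^{-m}$. If it meets at most $m$ bags, it misses some $K-m$ bags. The bags are independent, and a union bound gives the stated sum.

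With $j=\min(m,K-m)\ge1$, the $m$th term is at most $(K^2e^{-K/2})^j$. Each value of $j$ occurs at most twice, so the sum is $O(K^2e^{-K/2})$. ∎
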